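\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\NN}{\mathcal N}
\newcommand{\MG}{\mathrm{MG}}

\title{One multigrid iteration per time step: arbitrary order and a worst-case root-exponential limit for symmetric parabolic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $u'+Au=f$ with a time-independent, symmetric, positive semidefinite operator $A$, such as the finite element discretization of the Riesz tempered fractional derivative. The available solver is an iteration for $I+\tau A$ that contracts the associated energy norm by a factor $\delta<1$. For every such $\delta$ and every order $q$ we construct a scheme that performs one iteration per time step. For $f=0$ its error at step $n$ is at most $C(1+cn/q^2)^{-q}\|u(0)\|$, where $C$ and $c$ depend only on $\delta$. Order $q$ at positive times persists for $f\in C^q$, with no compatibility conditions. For $f=0$, the choice $q\approx\sqrt N$ gives the error $O(e^{-c\sqrt N})$ at step $N$. We prove a matching lower bound $e^{-C\sqrt N}$, in the worst case over operators and solvers, for deterministic methods that work in the linear span of the initial value and $N$ solver outputs. It holds even if shifts are chosen adaptively in a complex sector. In this model, a number of iterations of order $\log^2(1/\varepsilon)$ is therefore necessary and sufficient to compute $e^{-tA}u(0)$ with accuracy $\varepsilon\|u(0)\|$.
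\end{abstract}

\section{Introduction}
L\'evy flights with exponentially damped jumps, absorbed outside a bounded interval $\Omega$, lead to the time-dependent Riesz tempered fractional problem
\begin{equation}\label{pde}
\begin{split}
u_t-\nabla_x^{\alpha,\lambda}u+\sigma u&=f\quad\text{in }\Omega\times(0,T],\\
u&=0\quad\text{in }(\mathbb R\setminus\Omega)\times(0,T],\\
u(\cdot,0)&=\psi\quad\text{in }\Omega .
\end{split}
\end{equation}
Here $1<\alpha<2$, $\lambda>0$, $\sigma>0$, and $-\nabla_x^{\alpha,\lambda}$ has the Fourier symbol $[\lambda^\alpha-\operatorname{Re}(\lambda+i\omega)^\alpha]/|\cos(\alpha\pi/2)|$. A Galerkin discretization in space gives a system
\begin{equation}\label{ode}
u'+Au=f,\qquad u(0)=v,
\end{equation}
with $A$ symmetric and positive semidefinite. An implicit time step requires a solve with an operator $A_\tau=I+\tau A$.

Chen, Bu, Qi and Wang \cite{CBQW} start from the observation of Bank and Dupont \cite{BD} that these solves ought to become easier as $\tau\to0$. For the V-cycle they study estimates of the form
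\begin{equation}\label{contr}
\|\MG(g,x)-A_\tau^{-1}g\|_\tau\le\delta\,\|x-A_\tau^{-1}g\|_\tau,\qquad \|x\|_\tau^2=(A_\tau x,x),
\end{equation}
where $\MG(g,x)$ is the result of one iteration with initial guess $x$, and $\delta<1$ is to be independent of $\tau$ and of the mesh. Their Crank--Nicolson computations use between 11 and 21 cycles per step. We ask how much easier the problem really becomes: what accuracy can be reached as $\tau\to0$ with a single iteration in each step, if nothing but (\ref{contr}) is known about it?

Incomplete iteration in time stepping goes back to Douglas, Dupont and Ewing \cite{DDE} and to Bramble and Sammon \cite{BS}. Bramble, Pasciak, Sammon and Thom\'ee \cite{BPST} treated backward difference methods with smooth and nonsmooth data (see also \cite[Chapter 11]{Th}), and Jin and Zhou \cite{JZ} treated subdiffusion. These analyses require the error reduction in each step to lie below a threshold set by the scheme. For $L^2$ initial data they also prescribe, in the first steps, a number of iterations that grows as $\tau\to0$. Stabilized predictors of high order are studied in \cite{ACW}, and \cite{ISDC} uses a few V-cycles inside each deferred correction sweep.

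When $f=0$ one can also avoid time stepping. Rational approximation and contour quadrature compute $e^{-tA}v$ with accuracy $\varepsilon$ from $O(\log(1/\varepsilon))$ shifted systems \cite{CMV,LPS}. Solving each of them iteratively costs $O(\log^2(1/\varepsilon))$ iterations in total; see \cite{EH,OSV} for methods with inexact inner solves. The lower bound for rational approximation \cite{Ne} accounts for only one of the two logarithms. We know of no earlier lower bound that accounts for the other.

In this paper we prove two results. First, for every $\delta<1$ and every integer $q\ge1$, there is a scheme with one iteration per step such that, for $f=0$ and $t_n=n\tau$,
\begin{equation}\label{main1}
\|U^n-u(t_n)\|\le C_\delta\,(1+c_\delta n/q^2)^{-q}\|v\|,\qquad n\ge1
\end{equation}
(Theorem \ref{thm1}). There is no restriction on $\tau$, no starting procedure and no regularity assumption on $v$. The iteration may be nonlinear and may change from step to step. Order $q$ at positive times persists for every $f\in C^q$ (Theorem \ref{thm2}). For $q=\lceil\sqrt N\,\rceil$, the right side of (\ref{main1}) at $n=N$ is $O(e^{-c\sqrt N})$.

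Second, this root-exponential rate cannot be improved in the worst case. Consider a deterministic method that makes $N$ solver calls, with shifts in a fixed sector, and works in the span of $v$ and of the answers (Definition \ref{model}). Then there are $A$, $v$ and linear solvers with contraction factor $\delta\in(0,1)$ for which its result $y$ satisfies
\begin{equation}\label{main2}
\|y-e^{-tA}v\|\ge\exp\Big(-C\sqrt{N\log(2/\delta)}\Big)\|v\|,
\end{equation}
where $C$ depends only on the sector (Theorem \ref{thm3}). Thus the second logarithm cannot be removed in this model. The bound concerns the class of all symmetric problems, and not the particular matrices of (\ref{pde}).

Several ideas are borrowed. Our scheme feeds the residuals of earlier steps back through a high-pass filter. This is the noise shaping of sigma--delta quantization \cite{DD}, where G\"unt\"urk \cite{Gu} showed that filters of any order are compatible with a fixed stability margin. The stability proof is a small-gain argument \cite{Za}. With exact solves, $A(\theta)$-stable multistep methods of arbitrary order are due to Grigorieff and Schroll \cite{GS}, and slowly decaying memory is used to stabilize implicit--explicit methods in \cite{RSSZ}. The lower bound uses a resisting oracle \cite{NY} and the classical link between rational functions and Loewner matrices \cite{AA}.

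Section 2 constructs the filters. Section 3 defines the scheme and proves the error estimates, and Section 4 proves the lower bound. In Section 5 we verify (\ref{contr}) for a multilevel iteration for (\ref{pde}). Section 6 contains closing remarks.

\section{Preliminaries}
In Sections 2 and 3, $A$ is a symmetric positive semidefinite operator on a real Hilbert space of finite dimension, and $\tau>0$ is arbitrary. We put $\|x\|_*=(A_\tau^{-1}x,x)^{1/2}$, so that
\[
\|x\|_*\le\|x\|\le\|x\|_\tau=\|A_\tau x\|_* .
\]
In these two sections $C$ is an absolute constant, and subscripts show any further dependence. Arithmetic is exact throughout.

\subsection{Weighted sequence norms}
Sequences vanish for negative indices. A power series $\phi(\zeta)=\sum_j\phi_j\zeta^j$ acts on them by $(\phi x)^n=\sum_{j=0}^n\phi_jx^{n-j}$. We always write
\[
z=1-\zeta,
\]
which acts as the backward difference. For given $n$ and $\rho\ge1$ let
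\[
\tn{x}=\Big(\sum_{j=0}^n\rho^{2j}\|x^j\|^2\Big)^{1/2},
\]
and define $\tn{x}_*$ in the same way from $\|\cdot\|_*$. Let $\NN(\phi)$ be the corresponding operator norm of $\phi$ on scalar sequences. Then
\begin{equation}\label{N}
\max_{j\le n}\rho^j|\phi_j|\le\NN(\phi)\le\sum_{j\le n}\rho^j|\phi_j|,\qquad
\NN(\phi)\le\sup_{|\zeta|<\rho}|\phi(\zeta)| .
\end{equation}
The last inequality holds for $\phi$ analytic in $|\zeta|<\rho$, by Parseval's formula. A series that depends on a parameter $\mu\ge0$ acts on vector-valued sequences with $\mu$ replaced by $\tau A$. By expansion in eigenvectors, its operator norm in $\tn{\cdot}$ and in $\tn{\cdot}_*$ is at most $\sup_{\mu\ge0}\NN(\phi)$.

\subsection{Three rational filters}
Fix an integer $q\ge1$ and an integer $J$ larger than a sufficiently large absolute constant. Later $J$ will be chosen in terms of $\delta$ alone. Put
\[
p=64Jq,\qquad a=\frac{2^{-J}}p,\qquad d_k=\frac1a\int_{1-a}^1(t-1+a)\,t^{k-1}\,dt ,
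\]
so that $a/2=d_1\ge d_2\ge\dots>0$. Let
\[
w_\beta=\frac z{z+\beta\zeta},\qquad w=w_a,\qquad K=\frac1J\sum_{j=1}^Jw_{2^{-j}},
\]
and define
\begin{equation}\label{filters}
F=zw^p,\qquad G=Kw^p,\qquad D=z\Big(1+\sum_{k=1}^pd_k\,(w^k-zw^p)\Big).
\end{equation}
These three functions equal $1$ at $\zeta=0$. They will serve as the predictor, the residual filter and the discrete time derivative. The factor $K$ passes from $1$ to $0$ while staying close to the real axis, and this is what allows $\delta$ to be close to $1$.

\begin{lemma}\label{lem1}
The functions above are analytic on $|\zeta|\le1+a/4$, and there
\begin{gather}
|w|^k\le2\quad(0\le k\le2p),\qquad |w|\le2|z|/a,\qquad |K|\le2^{J+2}|z|/J,\label{f1}\\
\operatorname{dist}\big(Kw^{2p},[0,1]\big)\le C/J,\label{f2}\\
|D-z|\le C|z|\min\{1/J,|z|\}.\label{f3}
\end{gather}
For $|z|\le a/4$ we also have
\begin{equation}\label{f4}
|D+\log\zeta|\le3|z|^2|w|^p .
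\end{equation}
\end{lemma}

\begin{proof}
Let $a\le\beta\le1/2$. Then $|z+\beta\zeta|\ge1-(1-\beta)(1+\beta/4)\ge3\beta/4$, and hence $|z|\le|z+\beta\zeta|+\frac98\beta\le\frac52|z+\beta\zeta|$. This gives the analyticity and
\begin{equation}\label{wb}
|w_\beta|\le2|z|/\beta,\qquad |1-w_\beta|\le3\beta/|z| .
\end{equation}
The point $\zeta$ is closer to $1$ than to $(1-a)^{-1}$, so $|w|\le(1-a)^{-1}$. Since $(1-a)^{2p}\ge1-2pa\ge1/2$, we obtain (\ref{f1}).

Let $k$ be the number of $j\in\{1,\dots,J\}$ with $2^{-j}\le|z|$. Use the second bound of (\ref{wb}) for these $j$ and the first for the others. Summing two geometric series gives $|K-k/J|\le10/J$. Moreover,
\[
|K|\,|1-w^{2p}|\le\frac{2^{J+2}|z|}J\cdot\frac{12pa}{|z|}=\frac{48}J ,
\]
which proves (\ref{f2}).

By (\ref{f1}), $|D-z|\le Cpa|z|\le C|z|/J$. For the other half of (\ref{f3}) we may therefore assume $|z|\le1/2$. Since the $d_k$ decrease, the coefficients of the polynomial $(1-w)\sum_{k=1}^pd_kw^k$ in $w$ have absolute sum $2d_1=a$. Hence
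\[
\Big|\sum_{k=1}^pd_kw^k\Big|\le\frac{2a|w|}{|1-w|}=\frac{2|z|}{|\zeta|}\le4|z| ,
\]
and (\ref{f3}) follows because $\sum_{k\le p}d_k\le1$.

Finally let $|z|\le a/4$, so that $|w|\le1/2$. We have $\zeta=(1-w)/(1-(1-a)w)$ and $z=aw/(1-(1-a)w)$. Therefore
\[
-\log\zeta=\int_{1-a}^1\frac{w\,dt}{1-tw}
=\frac za\int_{1-a}^1\Big(1+\frac{(t-1+a)w}{1-tw}\Big)dt
=z\Big(1+\sum_{k\ge1}d_kw^k\Big).
\]
Since $\sum_{k>p}d_k|w|^k\le a|w|^{p+1}\le2|z||w|^p$, comparison with (\ref{filters}) gives (\ref{f4}).
\end{proof}

\section{Time stepping with one iteration per step}

\subsection{The scheme}
The data enter through the sequence
\begin{equation}\label{data}
g^0=v+\tau\omega_0f(0),\qquad g^n=\tau\omega_nf(t_n)\quad(n\ge1),
\end{equation}
where the $\omega_n$ are the weights of Gregory's rule. They depend only on $q$, equal $1$ for $n\ge q$, and satisfy
\begin{equation}\label{greg}
\Big\|\tau\sum_{n\ge0}\omega_n\Phi(t_n)-\int_0^\infty\Phi\,dt\Big\|\le C_q\tau^q\int_0^\infty\|\Phi^{(q)}\|\,dt
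\end{equation}
for all $\Phi\in C^q[0,\infty)$ of bounded support. One obtains them from the Euler--Maclaurin formula by replacing the derivatives of $\Phi$ at $0$ with those of its interpolating polynomial at $t_0,\dots,t_{q-1}$.

\begin{algorithm}[ht]
\caption{For $n=0,1,2,\dots$ carry out the following steps.}\label{alg}
\begin{algorithmic}[1]
\STATE Predict: $U^{n,0}=-\sum_{j=1}^nF_jU^{n-j}$.
\STATE Form the right side: $\tilde g^n=g^n-\sum_{j=1}^nD_jU^{n-j}-\sum_{j=1}^nG_jR^{n-j}$.
\STATE Iterate once: $U^n=\MG(\tilde g^n,U^{n,0})$.
\STATE Record the residual: $R^n=\tilde g^n-A_\tau U^n$.
\end{algorithmic}
\end{algorithm}

The scheme is Algorithm \ref{alg}. In it, $\MG$ is any map satisfying (\ref{contr}), and it may depend on $n$. The value $U^0$ is auxiliary and need not equal $v$. With $D=F=z$ and $G=1$ the recursion would be the backward Euler method, with the previous value as initial guess. The filters (\ref{filters}) are rational of degree $O(p)$. For fixed $J$, the sums can thus be evaluated recursively with $O(q)$ stored vectors and $O(q)$ vector operations per step.

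\subsection{Stability analysis}
Fix $n\ge1$. We adapt the weight to $n$ by setting
\[
\gamma=\frac{an}p,\qquad r=\frac a{16}\,\frac{\log(1+\gamma)}\gamma,\qquad \rho=1+\frac rJ,\qquad \eta=\Big(\frac{8r}a\Big)^p .
\]
Then $r\le a/16$ and $rn=\frac p{16}\log(1+\gamma)$. Using $\log(1+\gamma)\le\gamma/\sqrt{1+\gamma}$ and $\log\rho\ge r/(2J)$, we find
\begin{equation}\label{par}
\eta\,e^{4rn}\le2^{-p}\le\frac1J,\qquad
\rho^{-n/2}\le(1+\gamma)^{-q}=\Big(1+\frac{2^{-J}}{(64J)^2}\,\frac n{q^2}\Big)^{-q}.
\end{equation}
For $\mu\ge0$ define the rational functions
\[
L=\frac{1+\mu}{D+\mu},\qquad S=1-FGL,\qquad E=\frac1{D+\mu}-\frac1{1-e^{-\mu}\zeta}.
\]

\begin{lemma}\label{lem2}
For all $\mu\ge0$,
\[
\NN(S)\le1+C/J,\qquad \NN(FL)\le C,\qquad \NN(GL)\le C2^J,\qquad \NN(E)\le C .
\]
Moreover $|zL|\le C$ for $|\zeta|<1$.
\end{lemma}

\begin{proof}
\emph{Step 1: pointwise bounds.} Let $|\zeta|\le\rho$ and $\max\{|z|,\mu\}\ge r$. Since $\operatorname{Re}z\ge-r/J$,
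\begin{equation}\label{good}
|z+\mu|^2\ge|z|^2+\mu^2-2\mu r/J\ge(1-2/J)(|z|^2+\mu^2).
\end{equation}
The outer inequality also holds whenever $|\zeta|<1$, because then $\operatorname{Re}z>0$. In both cases (\ref{f3}) gives $|(D+\mu)/(z+\mu)-1|\le C/J$. From
\[
zL=\Big(1-\frac{\mu\zeta}{z+\mu}\Big)\frac{z+\mu}{D+\mu}
\]
we get $|1-zL|\le1+C/J$. Hence $|zL|\le C$ and, by (\ref{f1}), $|FL|\le C$ and $|GL|\le C2^J$. Let $\theta$ be the point of $[0,1]$ nearest to $Kw^{2p}$. Since $S=1-Kw^{2p}zL$, (\ref{f2}) yields
\[
|S|\le(1-\theta)+\theta|1-zL|+C/J\le1+C/J .
\]
Put $\nu=e^\mu-1$. Then $0\le\nu-\mu\le\mu\nu$, and (\ref{good}) holds with $\nu$ in place of $\mu$. Together with (\ref{f3}), this bounds each term of
\[
E=\frac{z-D}{(D+\mu)(z+\mu)}+\frac{\nu-\mu}{(z+\mu)(z+\nu)}-\frac\nu{z+\nu}
\]
by $C$. If $\mu\ge r$, all these bounds hold on the whole disc $|\zeta|\le\rho$, and the lemma follows from (\ref{N}).

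\emph{Step 2: the case $\mu<r$.} There may now be poles in $|z|<2r$. We show that they contribute little. Put $s=-\log\zeta$. The annulus $2r\le|z|\le4r$ lies in $|z|\le a/4$, and on it
\[
|D+\mu|\ge|z|/4,\qquad |s+\mu|\ge|z|/4,\qquad |w|^p\le\eta .
\]
Let $\phi$ be one of $S$, $FL$, $GL$, $E$. On $|z|\le4r$ write $\phi=\phi^0+\phi^1$, where $\phi^0$ is, respectively,
\[
1,\qquad 0,\qquad 0,\qquad \frac1{s+\mu}-\frac1{1-e^{-(s+\mu)}} .
\]
In each case $\phi^0$ is analytic with $|\phi^0|\le1$ on $|z|\le4r$. By (\ref{f1}) and (\ref{f4}), $|\phi^1|\le M\eta$ on the annulus, where $M=C2^J$ for $\phi=GL$ and $M=C$ otherwise.

Let $\phi^*$ be the sum of the principal parts of $\phi$ at its poles in $|z|<2r$. For $|z|>2r$,
\[
\phi^*(\zeta)=\frac1{2\pi i}\oint_{|1-\xi|=2r}\frac{\phi^1(\xi)}{\zeta-\xi}\,d\xi .
\]
Thus $|\phi^*|\le M\eta$ for $|z|\ge4r$, and $|\phi^*_j|\le2rM\eta(1-2r)^{-j-1}$. Since $\rho/(1-2r)\le e^{4r}$, (\ref{N}) and (\ref{par}) give
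\[
\NN(\phi^*)\le CM\eta\,e^{4rn}\le CM/J .
\]
The function $\phi-\phi^*$ is analytic on $\{|\zeta|\le\rho\}\cup\{|z|\le4r\}$. Its modulus is at most $1+2M\eta$ on the circle $|z|=4r$, and hence inside it. On the rest of $|\zeta|\le\rho$ its modulus exceeds the bound of Step 1 by at most $M\eta$. Apply the last inequality of (\ref{N}) to $\phi-\phi^*$, use $\eta\le1/J$, and add the bound for $\NN(\phi^*)$.
\end{proof}

We now fix $J=J(\delta)$ so large that $\delta\,\NN(S)\le(1+\delta)/2$ for all $\mu$, $q$ and $n$. Let $\overline U=(D+\tau A)^{-1}g$. This is the sequence that Algorithm \ref{alg} would produce with exact solves.

\begin{lemma}\label{lem3}
If (\ref{contr}) holds, then for every sequence $g$,
\[
\|U^n-\overline U^n\|_\tau\le C_\delta\,\rho^{-n}\tn{FLg} .
\]
\end{lemma}

\begin{proof}
Since $D_0=G_0=1$, steps 2 and 4 of the algorithm say that $(D+\tau A)U+GR=g$. Equivalently,
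\begin{equation}\label{id}
A_\tau U=L(g-GR),\qquad A_\tau(U-\overline U)=-GLR .
\end{equation}
Since $F_0=1$, we have $U^n-U^{n,0}=(FU)^n$. The residual of the initial guess at step $j$ is therefore
\[
\tilde g^j-A_\tau U^{j,0}=R^j+A_\tau(FU)^j=(SR+FLg)^j .
\]
In terms of residuals, (\ref{contr}) reads $\|R^j\|_*\le\delta\|(SR+FLg)^j\|_*$. Hence
\[
\tn R_*\le\tfrac12(1+\delta)\tn R_*+\tn{FLg}_* ,
\]
so $\tn R_*\le2(1-\delta)^{-1}\tn{FLg}$. By (\ref{id}) and Lemma \ref{lem2}, $\rho^n\|U^n-\overline U^n\|_\tau\le\tn{GLR}_*\le C2^J\tn R_*$.
\end{proof}

\subsection{Error estimates}

\begin{theorem}\label{thm1}
Let $A$ be symmetric and positive semidefinite, let (\ref{contr}) hold with $\delta<1$, and let $f=0$. There are $C_\delta,c_\delta>0$, depending only on $\delta$, such that for all $\tau>0$ and $q\ge1$, Algorithm \ref{alg} with $J=J(\delta)$ satisfies
\[
\|U^n-u(t_n)\|\le C_\delta\,(1+c_\delta n/q^2)^{-q}\|v\|,\qquad n\ge1 .
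\]
In particular, for $q=\lceil\sqrt N\,\rceil$,
\[
\|U^n-u(t_n)\|\le C_\delta\exp\Big(-\frac{c_\delta n}{4\sqrt N}\Big)\|v\|,\qquad 1\le n\le N .
\]
\end{theorem}

\begin{proof}
Here $g=(v,0,0,\dots)$, so $\tn g=\|v\|$ and $\overline U^n-u(t_n)=(Eg)^n$. Lemmas \ref{lem2} and \ref{lem3} bound the error by $C_\delta\rho^{-n}\|v\|$. The first estimate follows from (\ref{par}), with $c_\delta=2^{-J}(64J)^{-2}$. For the second, use $q\le2\sqrt N$ and $\log(1+x)\ge x/2$ for $0\le x\le1$.
\end{proof}

\begin{theorem}\label{thm2}
Let $A$, $\MG$ and $J$ be as in Theorem \ref{thm1}, let $n\ge1$, and let $f\in C^q[0,t_n]$. Then
\[
\|U^n-u(t_n)\|\le C_{\delta,q}\,\frac{\tau^q}{t_n^q}\big(\|v\|+M_f\big),\qquad
M_f=\sum_{k=0}^qt_n^{k+1}\max_{[0,t_n]}\|f^{(k)}\| .
\]
\end{theorem}

\begin{proof}
In this proof $\lesssim$ hides constants depending on $\delta$ and $q$. By Lemma \ref{lem3} it suffices to estimate
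\[
\mathcal E(v,f)=\rho^{-n}\tn{FLg}+\|\overline U^n-u(t_n)\| .
\]
This is a seminorm in $(v,f)$, even if $\MG$ is nonlinear. By Lemma \ref{lem2},
\begin{equation}\label{split}
\mathcal E(v,f)\lesssim\sum_{j=0}^n\rho^{j-n}\|g^j\|+\Big\|\sum_{j=0}^ne^{-(t_n-t_j)A}g^j-u(t_n)\Big\| .
\end{equation}
The right side is $\lesssim\|v\|+M_f$, which settles the case $n\le4q$. Let $n>4q$. Take a fixed smooth function $\chi$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. Put $f_1(t)=\chi(t/t_n)f(t)$ and $f_2=f-f_1$. Then $\|f_i^{(k)}\|\lesssim t_n^{-k-1}M_f$ for $k\le q$ and $i=1,2$.

For the data $(v,f_1)$ we have $g^j=0$ when $j\ge n/2$. By (\ref{par}), the first term of (\ref{split}) is $\lesssim n^{-q}(\|v\|+M_f)$. The second is the quadrature error (\ref{greg}) for $\Phi(t)=e^{-(t_n-t)A}f_1(t)$, extended by zero beyond $t_n/2$. Since $\|A^ke^{-tA}\|\le k!\,t^{-k}$, we have $\|\Phi^{(q)}\|\lesssim t_n^{-q-1}M_f$. Hence $\mathcal E(v,f_1)\lesssim n^{-q}(\|v\|+M_f)$.

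Now let $g$, $\overline U$ and $u$ belong to the data $(0,f_2)$. Both $f_2$ and $u$ vanish for $t\le t_q$, so $g^j=\tau f_2(t_j)$ for all $j\le n$. The function $FL/z^q=zL\cdot w^p/z^q$ is $\lesssim1$ in the unit disc, uniformly in $\mu$. Using $\rho^{j-n}\le1$ and then (\ref{N}) with weight $1$, we obtain
\[
\rho^{-n}\tn{FLg}\lesssim\Big(\sum_{j\le n}\|(z^qg)^j\|^2\Big)^{1/2}\lesssim n^{1/2}\tau^{q+1}t_n^{-q-1}M_f\le n^{-q}M_f .
\]
Identify $u$ and $u'$ with their sequences of nodal values. Then $\overline U-u=(D+\tau A)^{-1}(\tau u'-Du)$. The coefficients of $(D+\mu)^{-1}$ up to index $n$ are bounded by $C$, because $\NN(E)\le C$. By (\ref{f4}),
\[
D=\sum_{k=1}^q\frac{z^k}k+z^{q+1}\widetilde D ,
\]
where $\widetilde D$ is analytic on $|\zeta|\le1+a/4$ and so has summable coefficients. The sum over $k$ is the backward difference formula for $\tau u'$, which is exact for polynomials of degree $q$. Taylor's formula therefore gives
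\[
\|\overline U^n-u(t_n)\|\lesssim\sum_{j\le n}\|\tau u'(t_j)-(Du)^j\|\lesssim\tau^q\int_0^{t_n}\|u^{(q+1)}\|\,dt .
\]
Testing $u^{(q+1)}+Au^{(q)}=f_2^{(q)}$ with $u^{(q+1)}$ shows that $\|u^{(q+1)}\|_{L^2(0,t_n)}\le\|f_2^{(q)}\|_{L^2(0,t_n)}$. The last integral is thus $\lesssim t_n^{-q}M_f$, and $\mathcal E(0,f_2)\lesssim n^{-q}M_f$.
\end{proof}

\section{A lower bound for the number of iterations}

\subsection{The class of methods}
Fix $0<\vartheta<\pi/2$ and let $\Sigma=\{0\}\cup\{\tau\in\mathbb C:|\arg\tau|\le\pi-\vartheta\}$. In this section spaces are complex and constants may depend on $\vartheta$. For $\tau\in\Sigma$ let $A_\tau=I+\tau A$ and $(x,y)_\tau=(x,y)+|\tau|(Ax,y)$. A \emph{$\delta$-solver} is a family of linear maps
\[
B_\tau=(I-E_\tau)A_\tau^{-1},\qquad\tau\in\Sigma,
\]
where $E_\tau$ is self-adjoint for $(\cdot,\cdot)_\tau$ and $0\le E_\tau\le\delta I$. For $\tau>0$ these are the usual properties of a symmetric V-cycle, and $\MG(g,x)=x+B_\tau(g-A_\tau x)$ satisfies (\ref{contr}).

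\begin{definition}\label{model}
An $N$-call method starts from $y_0=v$. Write $Y_j=\operatorname{span}\{y_0,\dots,y_j\}$. For $j=1,\dots,N$ it chooses
\[
\tau_j\in\Sigma,\qquad g_j\in Y_{j-1}+AY_{j-1},
\]
and receives $y_j=B_{\tau_j}g_j$. It then returns some $y\in Y_N$. Each choice may be an arbitrary function of $A$, $v$, $t$ and the answers received so far.
\end{definition}

In finite element terms, a right side is any combination of earlier vectors multiplied by the mass and stiffness matrices. Inner products, linear combinations and storage are free. The class contains multistep and diagonally implicit methods with variable steps, rational Krylov methods and contour quadratures, when their shifts lie in $\Sigma$ and their systems are solved by preconditioned Richardson or Krylov iterations. For $f=0$ and a linear solver, Algorithm \ref{alg} up to step $N$ is an $(N+1)$-call method.

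\subsection{The hard problem}
Let $m\ge1$, and take the $2m+2$ nodes
\[
\mu_i=m+i,\qquad \nu_i=m+i+\tfrac12,\qquad 0\le i\le m .
\]
Let $H$ be the space of functions from the nodes to $\mathbb C^{N+1}$, with components numbered $0,\dots,N$. Let $\|y\|^2$ be the mean of $|y|^2$ over the nodes, and put $(Ay)(\mu)=\mu y(\mu)$. Denote by $e_j$ the $j$th unit vector and also the constant function with that value. We take $v=e_0$. The functions whose components beyond the $j$th vanish form an $A$-invariant subspace $H_j$. For $\tau\in\Sigma$,
\begin{equation}\label{cmp}
\|y\|_\tau^2\ge(1+|\tau|m)\|y\|^2,\qquad \|e_j\|_\tau^2\le4(1+|\tau|m).
\end{equation}

The first lemma builds a solver that puts a fixed fraction of every answer into a new component.

\begin{lemma}\label{lem4}
For every $N$-call method and $0<\delta<1$ there is a $\delta$-solver with the following property. After redundant calls are removed and the basis of each $Y_j$ is suitably chosen,
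\begin{equation}\label{struct}
y_j-c_je_j\in H_{j-1},\qquad A_{\tau_j}(y_j-c_je_j)\in Y_{j-1}+AY_{j-1},\qquad |c_j|\ge\frac\delta8\|y_j\|>0
\end{equation}
for all $j\ge1$ and some scalars $c_j$.
\end{lemma}

\begin{proof}
Put $x_j=A_{\tau_j}^{-1}g_j$. Replace $x_j$ by its normalized component that is $(\cdot,\cdot)_{\tau_j}$-orthogonal to the earlier $x_i$ with $\tau_i=\tau_j$, and omit the call if this component is zero. The new right side is admissible. For a linear solver the spaces $Y_j$ do not change, and the original answer can be recovered. So we may assume that the $x_j$ belonging to each shift $\tau$ are $(\cdot,\cdot)_\tau$-orthonormal.

Let $\hat e_j=e_j/\|e_j\|_{\tau_j}$. We answer the $j$th call by
\begin{equation}\label{answer}
y_j=\Big(1-\frac\delta2\Big)x_j-\frac\delta4\sum_{i<j,\ \tau_i=\tau_j}(x_j,\hat e_i)_{\tau_j}x_i-\frac\delta4\hat e_j .
\end{equation}
By induction, $x_j\in H_{j-1}$ and $y_j\in H_j$. When the method has stopped, define
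\[
W_\tau=\sum_{i:\ \tau_i=\tau}(\cdot,x_i)_\tau\,\hat e_i,\qquad E_\tau=\frac\delta4\,(2I+W_\tau+W_\tau^*),
\]
with the adjoint taken in $(\cdot,\cdot)_\tau$. The map $W_\tau$ is a partial isometry, so $0\le E_\tau\le\delta I$. Since $(x_j,\hat e_i)_{\tau_j}=0$ for $i\ge j$, we have $(I-E_{\tau_j})x_j=y_j$. Thus this fixed solver produces exactly the answers (\ref{answer}).

The first two assertions of (\ref{struct}) can be read off from (\ref{answer}), with $c_j=-\delta/(4\|e_j\|_{\tau_j})$. The third follows from $\|y_j\|_{\tau_j}\le\|x_j\|_{\tau_j}=1$ and (\ref{cmp}).
\end{proof}

If only $N'<N$ calls remain, all vectors lie in $H_{N'}$, and the arguments below apply with $N'$ in place of $N$ and give a stronger inequality (\ref{key}). We therefore keep the letter $N$. Put $\tau_0=0$, $c_0=1$ and $\Delta(\mu)=\operatorname{diag}(1+\tau_j\mu)_{j=0}^N$. The next lemma shows that $Y_N$ is closed under a form of divided difference.

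\begin{lemma}\label{lem5}
Assume (\ref{struct}). For every $y\in Y_N$ and every node $\nu$ there is $y^\nu\in Y_N$ such that
\[
y^\nu(\mu)=\frac{y(\mu)-\Delta(\mu)\Delta(\nu)^{-1}y(\nu)}{\nu-\mu}\qquad\text{at all nodes }\mu\ne\nu .
\]
\end{lemma}

\begin{proof}
Let $\mathbf Y(\mu)$ be the matrix with columns $y_0(\mu),\dots,y_N(\mu)$, and let $\mathbf C=\operatorname{diag}(c_j)$. By (\ref{struct}),
\[
\mathbf Y(\mu)P(\mu)=\Delta(\mu)\mathbf C ,
\]
where $P(\mu)=P_0+\mu P_1$ is upper triangular with diagonal $\Delta(\mu)$, and hence invertible. Write $y=\mathbf Y\xi$ with $\xi\in\mathbb C^{N+1}$. Then
\begin{align*}
y(\mu)-\Delta(\mu)\Delta(\nu)^{-1}y(\nu)&=\Delta(\mu)\mathbf C\,[P(\mu)^{-1}-P(\nu)^{-1}]\,\xi\\
&=(\nu-\mu)\,\mathbf Y(\mu)P_1P(\nu)^{-1}\xi .
\end{align*}
Take $y^\nu=\mathbf YP_1P(\nu)^{-1}\xi$.
\end{proof}

\begin{lemma}\label{lem6}
The smallest singular value of the matrix
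\[
\Gamma_{ik}=\frac{e^{-\mu_i}-e^{-\nu_k}}{\nu_k-\mu_i},\qquad 0\le i,k\le m,
\]
is at least $C^{-m}$.
\end{lemma}

\begin{proof}
Reversing the order of the columns gives
\[
\Gamma_{i,m-k}=e^{-\nu_{m-k}}\mathcal H_{ik},\qquad \mathcal H_{ik}=\int_0^1e^{(m+1/2)\theta}e^{-(i+k)\theta}\,d\theta .
\]
Here $e^{-\nu_{m-k}}\ge e^{-3m}$. For $\xi\in\mathbb C^{m+1}$ and $Q(x)=\sum_k\xi_kx^k$, the substitution $x=e^{-\theta}$ shows that $\xi^*\mathcal H\xi\ge\int_{1/e}^1|Q|^2dx$. The orthonormal Legendre polynomials of $[1/e,1]$ of degree at most $m$ are bounded by $C^m$ on the unit circle. Expanding $Q$ in them and enlarging $C$, we get
\[
|\xi|^2\le\max_{|x|=1}|Q(x)|^2\le C^m\int_{1/e}^1|Q|^2dx\le C^m\,\xi^*\mathcal H\xi .\qedhere
\]
\end{proof}

\subsection{The root-exponential barrier}
By Lemmas \ref{lem5} and \ref{lem6}, one accurate vector in $Y_N$ forces $Y_N$ to contain $m$ independent directions that are almost free of the new components. A volume estimate shows that each of these directions has to be paid for separately.

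\begin{theorem}\label{thm3}
Let $N\ge1$, $0<\delta<1$ and $t>0$. There are a symmetric positive definite matrix $A$ and a vector $v\neq0$ with the following property. For every $N$-call method there is a $\delta$-solver for which its result satisfies
\[
\|y-e^{-tA}v\|\ge\exp\Big(-C\sqrt{N\log(2/\delta)}\Big)\|v\| ,
\]
where $C$ depends only on $\vartheta$.
\end{theorem}

\begin{proof}
By scaling $A$ and the shifts we may take $t=1$. Use the problem of Section 4.2 and the solver of Lemma \ref{lem4}. For $x\in H$ put
\[
|x|_0^2=\frac1{m+1}\sum_{i=0}^m|x(\mu_i)|^2,\qquad \Pi x=\frac1{m+1}\sum_{i=0}^mx(\mu_i)\in\mathbb C^{N+1} .
\]
Then $|\Pi x|\le|x|_0\le\sqrt2\,\|x\|$. By (\ref{struct}), the vectors $\Pi y_j$ form a triangular matrix with diagonal entries $c_j\ne0$. In particular $|\cdot|_0$ is a Euclidean norm on $Y_N$. By Hadamard's inequality, the product of the singular values of $\Pi:(Y_N,|\cdot|_0)\to\mathbb C^{N+1}$ is at least
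\[
\prod_{j=0}^N\frac{|c_j|}{|y_j|_0}\ge\Big(\frac\delta{12}\Big)^N .
\]
All these singular values are at most $1$. The min--max principle therefore gives
\begin{equation}\label{vol}
\max_{0\ne x\in X}\frac{|\Pi x|}{|x|_0}\ge\Big(\frac\delta{12}\Big)^{N/m}\quad\text{for every subspace }X\subset Y_N\text{ with }\dim X=m .
\end{equation}

Let $\varepsilon=\|y-e^{-A}v\|$. Then $|y(\mu)-e^{-\mu}e_0|\le\sqrt{2m+2}\,\varepsilon$ at every node. For $\tau\in\Sigma$ and $\nu>0$ we have $|1+\tau\nu|\ge\sin(\vartheta/2)(1+|\tau|\nu)$. Hence $\|\Delta(\mu_i)\Delta(\nu_k)^{-1}\|\le2/\sin(\vartheta/2)$. Also $\Delta(\mu)e_0=e_0$ and $|\nu_k-\mu_i|\ge1/2$. The vectors of Lemma \ref{lem5} thus satisfy
\[
|y^{\nu_k}(\mu_i)-\Gamma_{ik}e_0|\le C\sqrt m\,\varepsilon .
\]
For $\xi\in\mathbb C^{m+1}$ let $x=\sum_k\xi_ky^{\nu_k}\in Y_N$. On the nodes $\mu_i$ split $x=x'+x''$, where $x'(\mu_i)=(\Gamma\xi)_ie_0$. By the last estimate and Lemma \ref{lem6}, there is $C_1=C_1(\vartheta)\ge1$ such that
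\[
|x''|_0\le C_1^m\varepsilon\,|x'|_0 ,
\]
and $|x'|_0>0$ if $\xi\ne0$. Restrict $\xi$ to the $m$-dimensional space on which $\sum_i(\Gamma\xi)_i=0$. Then $\Pi x'=0$. If $C_1^m\varepsilon\le1/2$, then $|x|_0\ge|x'|_0/2$. So the vectors $x$ form an $m$-dimensional subspace of $Y_N$, and on it $|\Pi x|\le|x''|_0\le2C_1^m\varepsilon|x|_0$. Now (\ref{vol}) gives
\begin{equation}\label{key}
2C_1^m\varepsilon\ge(\delta/12)^{N/m} .
\end{equation}
This inequality holds trivially if $C_1^m\varepsilon>1/2$. Choose $m=\lceil\sqrt{N\log(12/\delta)}\,\rceil$. Then $\varepsilon\ge\frac12(eC_1)^{-m}$, and the theorem follows since $\|v\|=1$.
\end{proof}

For methods with real shifts and coefficients the whole construction is real. Hence, for fixed $\delta\in(0,1)$, the rate $e^{-c\sqrt N}$ of Theorem \ref{thm1} is optimal up to the value of $c$. Exact solves give $e^{-cN}$ \cite{LPS}, so the barrier is caused by the inexactness of the solver.

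Definition \ref{model} allows one power of $A$ in each right side. For unbounded operators, such as those of the continuous problems, this restriction can be dropped.

\begin{corollary}
Allow $g_j$ and $y$ to be arbitrary sums $\sum_ip_i(A)y_i$ over the available vectors, with polynomials $p_i$ of any degree, provided that $A_{\tau_j}^{-1}g_j$ and $y$ belong to the underlying Hilbert space. Then Theorem \ref{thm3} holds with an unbounded, self-adjoint, positive definite operator $A$.
\end{corollary}

\begin{proof}
Add the nodes $4^lm$, $l\ge1$, and add $\sum_l8^{-l}|y(4^lm)|^2$ to $\|y\|^2$. Then $\|v\|^2=8/7$, and (\ref{cmp}) still holds. Polynomials in $A$ act pointwise. A rational function with no pole at a node belongs to $H$ exactly when it is bounded at infinity, and then its norms $\|\cdot\|_\tau$ are finite.

Suppose that $y_0,\dots,y_{j-1}$ are such functions and satisfy (\ref{struct}). By triangularity their values at infinity are linearly independent. So $\sum_ip_i(\mu)y_i(\mu)$ grows exactly like $\mu^d$, where $d=\max_i\deg p_i$. This forces $g_j\in Y_{j-1}+AY_{j-1}$, and (\ref{answer}) gives another function of the same kind. In the same way $y\in Y_N$. The preceding proofs now apply without change.
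\end{proof}

\section{Application to the tempered fractional problem}
Let $V_1\subset\dots\subset V_\ell=V_h$ be the spaces of continuous piecewise linear functions that vanish outside $\Omega$, on uniform meshes of size $h_k=2^{-k}|\Omega|$. Let $\varphi_{k,i}$ be their nodal basis functions and $Q_k$ their $L^2$ projections, with $Q_0=0$. Put $M=\dim V_h$. Let $A$ be the Galerkin operator of (\ref{pde}) on $V_h$ with the $L^2$ inner product. The semidiscrete solution $u_h$ solves (\ref{ode}) with the data $Q_\ell f$ and $Q_\ell\psi$. Constants in this section may depend on $\alpha$, $\lambda$, $\sigma$ and $\Omega$, but not on $h$ or $\tau$.

Any V-cycle satisfying (\ref{contr}) uniformly can be used in Algorithm \ref{alg}. The constant in the V-cycle proof of \cite{CBQW} contains the factor $(1+\tau^{-1}h^\alpha)^2$, so we do not rely on that estimate. We verify (\ref{contr}) instead for an additive multilevel iteration, by the known argument of \cite{BPV,BNWX}. Put $\gamma_k=(1+\tau h_k^{-\alpha})^{-1}$ for $k\le\ell$, $\gamma_{\ell+1}=0$, and
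\[
Bg=\sum_{k=1}^\ell\frac{\gamma_k-\gamma_{k+1}}{h_k}\sum_i(g,\varphi_{k,i})\varphi_{k,i} .
\]

\begin{lemma}\label{lem7}
There are $\kappa>0$ and $\delta<1$, independent of $h$ and $\tau$, such that $\MG(g,x)=x+\kappa B(g-A_\tau x)$ satisfies (\ref{contr}).
\end{lemma}

\begin{proof}
Write $\simeq$ for uniform equivalence of quadratic forms. For $x\in V_h$,
\[
(Ax,x)\simeq\|x\|_{H^{\alpha/2}(\mathbb R)}^2\simeq\sum_{k=1}^\ell h_k^{-\alpha}\|(Q_k-Q_{k-1})x\|^2 .
\]
The first equivalence holds because the symbol of $\sigma-\nabla_x^{\alpha,\lambda}$ is comparable to $1+|\omega|^\alpha$ \cite[Section 2.2]{CBQW}. The second is the multilevel norm equivalence \cite{Os,BNWX}. Hence
\[
A_\tau^{-1}\simeq\sum_k\gamma_k(Q_k-Q_{k-1})=\sum_k(\gamma_k-\gamma_{k+1})Q_k .
\]
The last coefficients are nonnegative, and $(Q_kg,g)\simeq h_k^{-1}\sum_i(g,\varphi_{k,i})^2$ by the $L^2$ stability of the nodal basis. So $B\simeq A_\tau^{-1}$. For suitable $\kappa$ and $\delta<1$ this means $(1-\delta)A_\tau^{-1}\le\kappa B\le A_\tau^{-1}$, which implies (\ref{contr}).
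\end{proof}

\begin{theorem}
Let $\psi\in L^2(\Omega)$, $\tau=T/N$ and $1\le n\le N$. Apply Algorithm \ref{alg} with the iteration of Lemma \ref{lem7}. Apart from the assembly of matrices and load vectors, each step costs $O(M\log M+qM)$ operations. If $f\in C^q([0,T];L^2(\Omega))$, then
\[
\|U^n-u_h(t_n)\|_{L^2}\le C_{q,T}\,\tau^qt_n^{-q}\big(\|\psi\|_{L^2}+\|f\|_{C^q([0,T];L^2)}\big).
\]
If $f=0$ and $q=\lceil\sqrt N\,\rceil$, then
\[
\|U^n-u_h(t_n)\|_{L^2}\le C\exp\big(-c\,t_n/\sqrt{T\tau}\big)\|\psi\|_{L^2} .
\]
\end{theorem}

\begin{proof}
The estimates follow from Lemma \ref{lem7} and Theorems \ref{thm1} and \ref{thm2}. Store $g^n$, $\tilde g^n$ and $R^n$ through their inner products with the nodal basis. Then no mass matrix has to be inverted. A step needs two products with the Toeplitz stiffness matrix, which cost $O(M\log M)$ by the fast Fourier transform. It also needs one application of $B$, a fixed number of products with the mass matrix and $O(q)$ vector operations, each of which costs $O(M)$.
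\end{proof}

The spatial error $u_h-u$ has to be added to these bounds. It does not depend on the time stepping or on the solver.

\section{Conclusions}
For symmetric parabolic problems with a time-independent operator, any uniform contraction in the $\tau$-norm supports time stepping of any order with one iteration per step, even for $L^2$ initial data. For the homogeneous problem, $N$ iterations give root-exponential accuracy, and no method in the class of Definition \ref{model} has a better worst-case rate.

We have not optimized the parameters and report no computations. Our proof takes $J$ of order $(1-\delta)^{-1}$, and its constants grow exponentially with $J$, so practical filters would have to be designed separately. Nonsymmetric, time-dependent and nonlinear operators are not covered, nor is the effect of rounding errors.

\end{document}
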